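# Optimal almost sure rates and the law of the iterated logarithm for arbitrary estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a sequence of estimators based on i.i.d. observations can be in the almost sure sense. For every dominated model and every regularly decreasing sequence of error bounds, we give a necessary and sufficient condition for these bounds to be attainable up to a factor arbitrarily close to one. The condition involves only Bayes risks at fixed sample sizes. The main tool is a converse of the Borel–Cantelli lemma for arbitrary estimators. As an application, we find the optimal almost sure rate for continuous affine functionals on closed, convex, symmetric models. We also prove a law of the iterated logarithm for every model which is doubling in the Hellinger distance, with no smoothness assumption. The smallest random sets which eventually contain the true law have diameter $n^{-1}\log\log n$ in Chernoff information. The constant one can be improved only on a set of laws of packing dimension zero, and we give a sharp bound for the size of this set.

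**Keywords:** Law of the iterated logarithm, almost sure rate, confidence sequence, superefficiency, Chernoff information, density estimation.

**AMS subject classification:** 60F15, 62C20, 62F12, 62G20.

## 1. Introduction

This paper is about the best almost sure accuracy that an estimator can have. Let $X_1,X_2,\dots$ be i.i.d. observations in a measurable space $(S,\mathcal S)$, whose law $P$ belongs to a set $\mathcal P$, the model. Given a parameter $\theta(P)$, we ask for which sequences $\{w_n\}$ there are estimators $\hat\theta_n=\hat\theta_n(X_1,\dots,X_n)$ such that, for each $P\in\mathcal P$,

$$\|\hat\theta_n-\theta(P)\|\le w_n\quad\text{for all large } n,\ \text{a.s.}\tag{1.1}$$

For a given estimator, this is the subject of the law of the iterated logarithm (L.I.L.); see Hall (1981) and Deheuvels and Mason (1990, 1994). Our starting point is Arcones (1997). Under regularity assumptions, he characterizes the L.I.L. for the triangular arrays of empirical processes which underlie many estimators. He treats separately a Gaussian and a Poisson domain, and he finds the best window for a kernel density estimator. Here we optimize over all estimators. An arbitrary estimator has no linear structure and may depend on the order of the observations. Moreover, (1.1) is not uniform in $P$, and it allows the error probabilities to decrease arbitrarily slowly.

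The closest lower bounds that we know concern procedures whose guarantees are uniform in $P$. Farrell (1964) found the iterated logarithm in sequential tests for exponential families. Kirichenko and Grünwald (2020) proved, up to constants, that it cannot be avoided in the Gaussian location model. Duchi and Haque (2024) proved this, again up to constants, for location, logistic and exponential family models.

In Section 2, we show that any estimator satisfying (1.1) can be replaced by one which has the same bounds $w_n$ and whose error probabilities over dyadic blocks are summable. So blocking and the Borel–Cantelli lemma lose nothing, in any model.

In Section 3, we deduce the necessary and sufficient condition for (1.1). We also obtain two-sided bounds for the optimal error probability of a confidence sequence in any dominated model. They show that union bounds over geometric blocks, as in Darling and Robbins (1967) and Howard et al. (2021), are essentially optimal, provided that the error spent on each block may depend on $P$.

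In Section 4, we reduce the condition to an explicit series for continuous affine functionals on closed, convex, symmetric models. This is an almost sure counterpart of the theory of Donoho and Liu (1991). It shows that, for densities with a Lipschitz gradient, no estimator improves on the order given by the window of Arcones.

In Section 5, we obtain the exact constant for finite dimensional models. One formula covers the Gaussian domain, the Poisson domain and models with no limit experiment. For example, in a regular parametric model with Fisher information $I(\theta)$, every estimator satisfies

$$\limsup_{n\to\infty}\frac{n\,(\hat\theta_n-\theta)'I(\theta)(\hat\theta_n-\theta)}{2\log\log n}\ge1\quad\text{a.s.}\tag{1.2}$$

for all $\theta$ outside a set of packing dimension zero. In the classical theorem on superefficiency (Le Cam, 1953), the exceptional set is only asserted to have Lebesgue measure zero.

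Our notation is as follows. The $X_j$ are the coordinates of $\Omega=S^{\mathbb N}$, and $\Pr_P=P^{\mathbb N}$. We put $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and $\mathcal E_n$ is the $\sigma$-field of events invariant under the permutations of the first $n$ coordinates. We assume that $\mathcal S$ is countably generated, and fix a countable algebra $\mathcal U\subset\bigcup_n\mathcal F_n$ generating the product $\sigma$-field. Parameters and estimators take values in $l_\infty(T)$ with the supremum norm, where $T$ is countable; a real parameter corresponds to a single point. The coordinates of $\hat\theta_n$ are $\mathcal F_n$-measurable. By a median we mean the smallest median, taken in each coordinate. Finally, $[u]$ is the integer part of $u$, and

$$I_k=\{n:2^k\le n<2^{k+1}\},\qquad \ell_n=n^{-1}\log\log n\quad(n\ge16),\qquad H^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2,$$

where $p,q$ are densities of $P,Q$ with respect to a common measure.

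## 2. Some general facts on almost sure bounds

We begin with symmetric events. The covariance bound in the next proof is an easy case of the maximal correlation inequality of Dembo, Kagan and Shepp (2001). We read $\Sigma/(8+\Sigma)$ as $1$ when $\Sigma=\infty$.

**LEMMA 2.1.** *Let $B_k\in\mathcal F_{2^{k+1}}\cap\mathcal E_{2^k}$, $k\ge0$, and let $\Sigma=\sum_k\Pr_P(B_k)$. Then $\Pr_P(\bigcup_kB_k)\ge\Sigma/(8+\Sigma)$. If $\Sigma=\infty$, infinitely many $B_k$ occur a.s.*

PROOF. Let $p_k=\Pr_P(B_k)$ and $j<k$. Divide the first $2^k$ observations into $q=2^{k-j-1}$ groups of length $2^{j+1}$. Let $Y_1,\dots,Y_q$ be the independent copies of $1_{B_j}-p_j$ computed from these groups. By the symmetry of $B_k$,

$$\operatorname{Cov}(1_{B_j},1_{B_k})=E\Big[1_{B_k}\,q^{-1}\sum_{i=1}^qY_i\Big]\le(p_jp_k/q)^{1/2}\le 2^{-(k-j-1)/2}\,\frac{p_j+p_k}2.$$

So $Z=\sum_{k\le L}1_{B_k}$ satisfies $\operatorname{Var}Z\le(5+2\sqrt2)EZ\le8EZ$. Hence

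$$\Pr\nolimits_P\{Z>0\}\ge(EZ)^2/EZ^2\ge EZ/(8+EZ).$$

Let $L\to\infty$. The last claim follows by applying the first one to the tails of the sequence. □

We make an arbitrary event symmetric by a majority vote among the orderings of the sample. Let $U\in\mathcal U$ and $A_n\in\mathcal F_n$. If $U\in\mathcal F_n$, define

$$A_n^U=\Big\{x:\ \#\{\sigma:\sigma x\in A_n\cap U\}>\tfrac12\#\{\sigma:\sigma x\in U\}\Big\},$$

where $\sigma$ runs over the permutations of the first $n$ coordinates. For the finitely many other $n$, let $A_n^U=\emptyset$. Then $A_n^U\in\mathcal F_n\cap\mathcal E_n$. This operation does not depend on $P$, and it takes disjoint events to disjoint events.

**THEOREM 2.2.** *Let $A_n\in\mathcal F_n$, $n\ge1$. Let $E$ be the event that $A_n$ holds for all large $n$, and let*

$$e_k^U=\Pr\nolimits_P\{A_n^U\text{ fails for some }n\in I_k\}.$$

*Then:*

*(a) If $\Pr_P(E\cap U)>\frac12\Pr_P(U)$, then $\sum_ke_k^U<\infty$.*

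*(b) If $\Pr_P(E)>0$, then $\sum_ke_k^U<\infty$ for some $U\in\mathcal U$.*

*(c) $\Sigma=\sum_ke_k^\Omega$ satisfies $\Sigma/(8+\Sigma)\le2\Pr_P\{A_n\text{ fails for some }n\}$.*

PROOF. For any event $F$, the proportion of permutations $\sigma$ with $\sigma x\in F$ is a version of $\Pr_P(F\mid\mathcal E_n)(x)$. This is a reverse martingale. By the zero–one law of Hewitt and Savage (1955), it converges a.s. to $\Pr_P(F)$.

Let $E_N=\bigcap_{n\ge N}A_n$. In (a), take $N$ with $\Pr_P(E_N\cap U)>\frac12\Pr_P(U)$. With probability one, for all large $n$,

$$\Pr\nolimits_P(A_n\cap U\mid\mathcal E_n)\ge\Pr\nolimits_P(E_N\cap U\mid\mathcal E_n)>\tfrac12\Pr\nolimits_P(U\mid\mathcal E_n),$$

that is, $A_n^U$ holds. So only finitely many of the events $B_k=\bigcup_{n\in I_k}(A_n^U)^c$ occur. Lemma 2.1 gives (a).

For (b), apply (a) to a set $U\in\mathcal U$ with $\Pr_P(E\triangle U)<\Pr_P(E)/3$.

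If $A_n^\Omega$ fails, then $\Pr_P(E_1^c\mid\mathcal E_n)\ge1/2$. By the maximal inequality, this happens for some $n$ with probability at most $2\Pr_P(E_1^c)$. Lemma 2.1 now gives (c). □

Given estimators $\hat\theta_n$, let $\hat\theta_n^U(x)$ be the median of the values $\hat\theta_n(\sigma x)$ over the $\sigma$ with $\sigma x\in U$. Put $\hat\theta_n^U(x)=0$ if there is no such $\sigma$ or if $U\notin\mathcal F_n$. An interval containing more than half of the values contains the median. Hence, for $A_n=\{\|\hat\theta_n-\theta\|\le w_n\}$,

$$A_n^U\subset\{\|\hat\theta_n^U-\theta\|\le w_n\}.\tag{2.1}$$

Since $\sum_{n\in I_k}n^{-1}\le1$, we have the following.

**COROLLARY 2.3.** *For any $P$, $\theta$ and $\{w_n\}$, if $\|\hat\theta_n-\theta\|\le w_n$ for all large $n$, $\Pr_P$-a.s., then*

$$\sum_{n=1}^\infty\frac1n\Pr\nolimits_P\{\|\hat\theta_n^\Omega-\theta\|>w_n\}\le\sum_{k=0}^\infty\Pr\nolimits_P\{\|\hat\theta_n^\Omega-\theta\|>w_n\text{ for some }n\in I_k\}<\infty.$$

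**REMARK 2.4.** The estimator $\hat\theta_n^\Omega$ does not depend on $P$, $\theta$ or $\{w_n\}$. It cannot be replaced by $\hat\theta_n$, which may be wrong up to a time $N(X_1)$ with arbitrarily heavy tails. If $\hat\theta_n$ is symmetric, as are the processes in Arcones (1997), then $\hat\theta_n^\Omega=\hat\theta_n$. Convergence of the second series is then necessary and sufficient for the almost sure bound. For normalized sums, series of the first type were used by Kesten (1970) and Alexander (1989) to describe cluster sets.

## 3. Necessary and sufficient conditions for an almost sure rate

For a finitely supported probability measure $\Pi$ on $\mathcal P$, consider the Bayes risk

$$r_n(\Pi,u)=\inf_{\hat\theta_n}\int\Pr\nolimits_P\{\|\hat\theta_n-\theta(P)\|>u\}\,d\Pi(P).$$

For $\mathcal Q\subset\mathcal P$ and a sequence $w=\{w_n\}$ in $(0,\infty]$, put $w_0=\infty$ and

$$R(\mathcal Q,w)=\sup_\Pi\sum_{n=1}^\infty\frac{r_n(\Pi,w_n)}n,\tag{3.1}$$

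where $\Pi$ runs over the finitely supported probability measures on $\mathcal Q$. A model is dominated if its members have densities with respect to one $\sigma$-finite measure $\mu$. The first lemma is a minimax argument in the manner of Wald (1950).

**LEMMA 3.1.** *If $\mathcal Q$ is dominated, there are estimators such that, for each $P\in\mathcal Q$,*

$$\sum_nn^{-1}\Pr\nolimits_P\{\|\hat\theta_n-\theta(P)\|>w_n\}\le2R(\mathcal Q,w).$$

PROOF. We may assume that $R=R(\mathcal Q,w)<\infty$, and ignore the $n$ with $w_n=\infty$. Let $K$ be the set of families $\phi=(\phi_{n,P})$, with $\phi_{n,P}\in L_\infty(\mu^n)$ and $0\le\phi_{n,P}\le1$, such that

$$\phi_{n,P}+\phi_{n,Q}\le1\quad\text{whenever }\|\theta(P)-\theta(Q)\|>2w_n.\tag{3.2}$$

This set is convex, and compact in the product of the weak\* topologies. The functions

$$L_N(\phi,P)=\sum_{n\le N}n^{-1}\int(1-\phi_{n,P})\,dP^n$$

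are continuous and affine in $\phi$. Any sequence of estimators gives an element of $K$, namely the indicators of $\{\|\hat\theta_n-\theta(P)\|\le w_n\}$. So $\min_K\int L_N(\phi,P)\,d\Pi(P)\le R$ for each $\Pi$. By the minimax theorem, for each $N$ and each finite $F\subset\mathcal Q$, some $\phi\in K$ has $L_N(\phi,P)\le R$ for all $P\in F$. By compactness, one $\phi$ works for all $N$ and all $P\in\mathcal Q$.

Fix $n$. For $t\in T$, let $g_{P,t}$ equal $\theta(P)(t)-w_n$ on $\{\phi_{n,P}>1/2\}$ and $-\infty$ elsewhere. Let $\hat\theta_n(t)$ be the $\mu^n$-essential supremum of the family $\{g_{P,t}:P\in\mathcal Q\}$. Where this does not define an element of $l_\infty(T)$, put $\hat\theta_n=0$.

By (3.2), each $g_{P,t}$ is at most $\theta(Q)(t)+w_n$ a.e. on $\{\phi_{n,Q}>1/2\}$. So $\|\hat\theta_n-\theta(Q)\|\le w_n$ a.e. on this set. Its complement has $Q^n$-probability at most $2\int(1-\phi_{n,Q})\,dQ^n$. □

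Given estimators $\hat\theta_n$ and $1\le a<b$, let $\hat\theta[a,b]$ be the median of $\hat\theta_{[u]}$ when $u$ has density proportional to $1/u$ on $[a,b)$. Suppose that $w$ is non-increasing, and let $p_n=\Pr_P\{\|\hat\theta_n-\theta(P)\|>w_n\}$. The Markov inequality gives

$$\Pr\nolimits_P\{\|\hat\theta[a,b]-\theta(P)\|>w_{[a]}\}\le\frac2{\log(b/a)}\int_a^bp_{[u]}\,\frac{du}u.\tag{3.3}$$

Also $\int_1^\infty p_{[u]}u^{-1}du\le\sum_np_n/n$.

**LEMMA 3.2.** *Let $\gamma>1$. There are estimators $\tilde\theta_n$, depending only on $\gamma$ and $\{\hat\theta_n\}$, with the following property. If $\sum_np_n/n<\infty$, the inequality $\|\tilde\theta_n-\theta(P)\|>w_{[n/\gamma]}$ holds only finitely often a.s. The probability that it ever holds is at most $4(\log\gamma)^{-1}\sum_np_n/n$.*

PROOF. Let $\tilde\theta_n=0$ for $n<\gamma^{1/2}$. For $i\ge0$ and $\gamma^{(i+1)/2}\le n<\gamma^{(i+2)/2}$, let $\tilde\theta_n=\hat\theta[\gamma^{i/2},\gamma^{(i+1)/2}]$. Note that $\gamma^{i/2}>n/\gamma$. Sum (3.3) over $i$ and use the Borel–Cantelli lemma. □

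We can now characterize (1.1).

**THEOREM 3.3.** *Let $\theta:\mathcal P\to l_\infty(T)$ be any function. Suppose that:*

*(i) $\mathcal P$ is dominated.*

*(ii) $w_n>0$ and $w_n\searrow0$.*

*(iii) $\lim_{\gamma\to1+}\limsup_{n\to\infty}w_{[n/\gamma]}/w_n=1$.*

*Then the following are equivalent:*

*(a) For each $c>1$, there are estimators such that, for each $P\in\mathcal P$, $\|\hat\theta_n-\theta(P)\|\le cw_n$ for all large $n$, $\Pr_P$-a.s.*

*(b) For each $c>1$, there are estimators such that, for each $P\in\mathcal P$,*

$$\sum_nn^{-1}\Pr\nolimits_P\{\|\hat\theta_n-\theta(P)\|>cw_n\}<\infty.$$

*(c) For each $c>1$, $\mathcal P$ is the union of an increasing sequence of sets $\mathcal P_m$ with $R(\mathcal P_m,cw)<\infty$.*

*The implications (a) ⇒ (b) ⇒ (c) hold for each fixed $c$, without (i)–(iii).*

PROOF. By Corollary 2.3, (a) implies (b). Given (b), let $\mathcal P_m$ be the set of $P$ for which the series is at most $m$. Then $R(\mathcal P_m,cw)\le m$, which gives (c).

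Assume (c), and fix $c>1$. Take $c'>1$ and $\gamma>1$ such that $v_n:=c'w_{[n/\gamma]}\le cw_n$ for large $n$. Let $\mathcal P_m$ be the sets corresponding to $c'$. Lemma 3.1, applied to $\mathcal P_m$ and $c'w$, gives estimators $\hat\theta_n^m$. Lemma 3.2 turns them into estimators $\tilde\theta_n^m$ such that

$$M(m):=\#\{j:\|\tilde\theta_j^m-\theta(P)\|>v_j\}<\infty\quad\text{a.s., if }P\in\mathcal P_m.$$

We have to choose $m$ from the data, and we do so by counting past errors.

By (3.3), we can choose $a_m$, and then $b_m\nearrow\infty$, such that $V_m=\hat\theta^m[a_m,b_m]$ satisfies $\Pr_P\{\|V_m-\theta(P)\|>1/m\}\le2^{-m}$ for $P\in\mathcal P_m$. Since the $\mathcal P_m$ increase, for each $P\in\mathcal P$ we have $\|V_m-\theta(P)\|\le1/m$ for all large $m$, a.s. For $n\ge b_1$, let $l$ be the largest index with $b_l\le n$, and put

$$M_n(m)=\#\{j\le n:\|\tilde\theta_j^m-V_l\|>v_j+1/l\}.$$

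With probability one, $M_n(m)\le M(m)$ for all $m$ when $n$ is large, and $M_n(m)\to M(m)$ for each $m$.

Let $m_n$ be the smallest minimizer of $m+M_n(m)$. If $P\in\mathcal P_{m_0}$, then $m_n+M_n(m_n)\le m_0+M(m_0)<\infty$ for large $n$. So, eventually, $m_n$ stays in a finite set of indices $m$, all of which have $M(m)<\infty$. Therefore $\|\tilde\theta_n^{m_n}-\theta(P)\|\le v_n$ for all large $n$, a.s. □

The same quantity governs confidence sequences. Let

$$\alpha(w)=\inf_{\{\hat\theta_n\}}\ \sup_{P\in\mathcal P}\ \Pr\nolimits_P\{\|\hat\theta_n-\theta(P)\|>w_n\text{ for some }n\}.$$

**THEOREM 3.4.** *Let $\mathcal P$ be dominated, let $w$ be a non-increasing sequence in $(0,\infty]$ and let $R=R(\mathcal P,w)$. Then, for each $\gamma>1$,*

$$\alpha(w)\ge\frac12\,\frac R{8+R}\qquad\text{and}\qquad\alpha(\{w_{[n/\gamma]}\})\le\frac{8R}{\log\gamma}.$$

PROOF. Given estimators, apply Theorem 2.2(c) to $A_n=\{\|\hat\theta_n-\theta(P)\|\le w_n\}$. By (2.1), the resulting sums $\Sigma(P)$ satisfy $R\le\sup_P\Sigma(P)$. This gives the first inequality. The second follows from Lemmas 3.1 and 3.2. □

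**REMARK 3.5.** In (3.1), one prior serves for all $n$. The series of minimax risks would give a wrong criterion. Let $1<p<2$, let $\mathcal P$ consist of the densities on $\mathbb R$ with $p$-th absolute moment at most one, and let $\theta$ be the mean. By the Marcinkiewicz–Zygmund law, the sample mean satisfies (1.1) with $w_n=n^{1/p-1}$. However, $\sup_\Pi r_n(\Pi,cw_n)$ stays away from zero for each $c$ as $n\to\infty$. To see this, move a mass $b/n$ to a distance of order $(n/b)^{1/p}$, with $b$ a large constant.

## 4. The L.I.L. for densities and other affine functionals

In this section, $\theta$ is real. Let

$$\delta(u)=\inf\{H^2(P,Q):P,Q\in\mathcal P,\ |\theta(P)-\theta(Q)|\ge u\},\qquad\inf\emptyset=\infty.$$

**THEOREM 4.1.** *Suppose that:*

*(i) $\mathcal P$ is convex and closed in total variation.*

*(ii) There is $P_0\in\mathcal P$ such that $2P_0-P\in\mathcal P$ for each $P\in\mathcal P$.*

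*(iii) $\theta$ is affine, and continuous in total variation.*

*(iv) $\{w_n\}$ is a non-increasing sequence of positive numbers with $w_{[n/2]}=O(w_n)$.*

*Then the following are equivalent:*

*(a) There are estimators with $|\hat\theta_n-\theta(P)|=O(w_n)$ a.s. for each $P\in\mathcal P$.*

*(b) There are estimators with $|\hat\theta_n-\theta(P)|=O(w_n)$ with positive probability, for each $P$ in a set of the second category in $\mathcal P$.*

*(c) $\sum_nn^{-1}\exp(-n\,\delta(cw_n))<\infty$ for some $0<c<\infty$.*

*Condition (iv) is used only to show that (c) implies (a).*

PROOF. By (ii), $P\le2P_0$ for each $P\in\mathcal P$. By the convexity of $\mathcal P$ and $H^2$,

$$\delta(\lambda u)\ge\lambda\delta(u)\quad\text{for }\lambda\ge1.\tag{4.1}$$

The Baire theorem shows that (a) implies (b).

Assume (b). For $U\in\mathcal U$ and an integer $m$, let $p_n(P)=\Pr_P\{|\hat\theta_n^U-\theta(P)|>mw_n\}$. This is a lower semicontinuous function of $P$. So the sets

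$$F(U,m)=\Big\{P:\ \sup_{n\ge m}p_n(P)\le\tfrac12,\ \ \sum_np_n(P)/n\le m\Big\}$$

are closed. By Theorem 2.2(b) and (2.1), they cover a set of the second category. Hence one of them has an interior point $P_1$. For some $0<\eta<1$, it contains $(1-\eta)P_1+\eta\mathcal P$, and in particular $\bar P=(1-\eta)P_1+\eta P_0$.

Let $c=5m/\eta$, and let $n\ge m$ be such that $\delta(cw_n)<\infty$. Take $P,Q\in\mathcal P$ with $|\theta(P)-\theta(Q)|\ge cw_n$ and $H^2(P,Q)\le\delta(cw_n)+1/n$. Let $p,q\le2$ be their densities with respect to $P_0$. By (ii), $\bar Q=\bar P+\eta(Q-P)/2$ belongs to $F(U,m)$, and $|\theta(\bar Q)-\theta(\bar P)|>2mw_n$. Since $\bar P\ge\eta P_0$,

$$\int\Big(\frac{d\bar Q}{d\bar P}-1\Big)^2d\bar P\le\frac\eta4\int(p-q)^2\,dP_0\le4H^2(P,Q).$$

The event $\{|\hat\theta_n^U-\theta(\bar Q)|\le mw_n\}$ has probability at least $1/2$ under $\bar Q$, and at most $p_n(\bar P)$ under $\bar P$. By the Cauchy–Schwarz inequality,

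$$\tfrac14\le p_n(\bar P)\exp\big(4n\delta(cw_n)+4\big).$$

Since $\sum_np_n(\bar P)/n<\infty$, (4.1) gives (c) with the constant $4c$.

Assume (c). We claim that for each $u>0$ and each $n$ some estimator satisfies

$$\Pr\nolimits_P\{|\hat\theta_n-\theta(P)|>5u\}\le2e^{-n\delta(u)/6}\quad\text{for all }P\in\mathcal P.\tag{4.2}$$

This is trivial unless $0<\delta:=\delta(u)\le1$. We use a linear estimator, as in Donoho and Liu (1991), and the median of means of Nemirovsky and Yudin (1983).

The set $K=\{g:(1+g)P_0\in\mathcal P\}$ is convex and symmetric in $L_2(P_0)$. The function $\tau(g)=\theta((1+g)P_0)-\theta(P_0)$ is affine and odd. If $\tau(g)\ge u$, then $g_1=ug/\tau(g)\in K$, and $\delta\le H^2((1+g_1)P_0,P_0)\le\|g_1\|_2^2$. Hence

$$\tau(g)-u\le u\delta^{-1/2}\|g\|_2\quad\text{for all }g\in K.$$

By the Hahn–Banach theorem, there is $\psi$ with $\|\psi\|_2\le u\delta^{-1/2}$ and $\tau(g)-u\le\int\psi g\,dP_0$ on $K$. By symmetry, $|\tau(g)-\int\psi g\,dP_0|\le u$ on $K$. So, under each $P\in\mathcal P$, the variable $\theta(P_0)+\psi(X_1)-\int\psi\,dP_0$ has bias at most $u$ and variance at most $2u^2/\delta$.

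An average of $\lceil1/\delta\rceil$ such variables is within $5u$ of $\theta(P)$ with probability at least $7/8$. We can form $k\ge n\delta/2-1$ independent averages. Their median fails with probability at most $2^k8^{-k/2}=2^{-k/2}$. This proves (4.2).

Now take $u=6cw_n$, and apply (4.1) and Lemma 3.2 with $\gamma=2$. This gives (a). □

Category arguments for almost sure decisions were used by Dembo and Peres (1994). In terms of the modulus $\omega(\epsilon)=\sup\{|\theta(P)-\theta(Q)|:H(P,Q)\le\epsilon\}$, the theorem reads as follows.

**COROLLARY 4.2.** *Assume (i)–(iii) in Theorem 4.1, with $\theta$ not constant. Then some estimators have error $O(\omega(\ell_n^{1/2}))$ a.s. for each $P\in\mathcal P$. If $0<w_n=o(\omega(\ell_n^{1/2}))$, then any estimators satisfy*

$$\limsup_{n\to\infty}|\hat\theta_n-\theta(P)|/w_n=\infty\quad\text{a.s.}$$

*for all $P$ outside a set of the first category.*

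PROOF. Let $u_n=\omega(\ell_n^{1/2})$. Continuity at $P_0$ and affinity show that $\theta$ is bounded. Convexity gives $u_n>0$ and $u_{[n/2]}=O(u_n)$. We have $\delta(4u_n)\ge2\delta(2u_n)\ge2\ell_n$, so (c) holds for $\{u_n\}$. If $w_n=o(u_n)$, then for each $c$ we have $\delta(cw_n)\le\ell_n$ for large $n$, so (c) fails. □

For example, consider the densities $2^{-d}(1+g)$ on $[-1,1]^d$ with $|g|\le1$ and $|\nabla g(x)-\nabla g(y)|\le|x-y|$. Let $\theta$ be the value of the density at $0$. Bumps of width $b$ and height of order $b^2$, and averages over balls of radius $b$, show that $\omega(\epsilon)\asymp\epsilon^{4/(d+4)}$. So the optimal almost sure rate is $\ell_n^{2/(d+4)}$. This is the order given by the window (4.9) in Arcones (1997).

## 5. The L.I.L. for finite dimensional models

In this section we find exact constants. For $0<s<1$, let

$$J_s(P,Q)=1-\int p^{1-s}q^s,\qquad J=\sup_{0<s<1}J_s,\qquad C=-\log(1-J).$$

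Thus $C$ is the information of Chernoff (1952). The function $s\mapsto J_s$ is concave and nonnegative, and $J_{1/2}=H^2$. Hence

$$\max_{\epsilon\le s\le1-\epsilon}J_s\ge(1-\epsilon)J\quad(0<\epsilon\le\tfrac12),\qquad H^2\le J\le2H^2.\tag{5.1}$$

Also $J\le C$, and $C/J\to1$ as $H\to0$.

We need the theorem of Chernoff in a form which is uniform in $P$ and $Q$, so that it applies to any triangular array. The lower bound uses the tilting argument of Shannon, Gallager and Berlekamp (1967). The upper bound uses the truncated likelihood ratio of Huber (1965).

**LEMMA 5.1.** *For each $\epsilon>0$ there is $b<\infty$ with the following property. If $H(P,Q)\le1/2$ and $A,B\in\mathcal F_n$ are disjoint, then*

$$\Pr\nolimits_P(A^c)+\Pr\nolimits_Q(B^c)\ge\exp\big(-(1+\epsilon)nC(P,Q)-b\big).$$

PROOF. Let $\epsilon<1/2$. The function $\varphi(s)=\log\int p^{1-s}q^s$ is convex, with values in $[-C,0]$. Let $s$ minimize it on $[\epsilon,1-\epsilon]$, and let $\nu$ have density $e^{-\varphi(s)}p^{1-s}q^s$. Put $L_n=\sum_{j\le n}\log(q/p)(X_j)$ and $\chi(y)=\max(sy,-(1-s)y)$. The left side is at least

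$$\int p^{\otimes n}\wedge q^{\otimes n}=e^{n\varphi(s)}E_\nu e^{-\chi(L_n)}\ge\exp\Big(-nC-\chi(n\varphi'(s))-(nE_\nu L_1^2)^{1/2}\Big).$$

Here we used the Jensen inequality, $E_\nu L_1=\varphi'(s)$, and the fact that $\chi$ is 1-Lipschitz.

If $s$ is an interior point, $\varphi'(s)=0$. If $s=\epsilon$, convexity gives $0\le\varphi'(s)\le C/(1-\epsilon)$. The case $s=1-\epsilon$ is symmetric. In all cases, $\chi(n\varphi'(s))\le2\epsilon nC$.

The ratio $x^s(\log x)^2/(\sqrt x-1)^2$ is bounded for $x>0$ and $\epsilon\le s\le1-\epsilon$, and $e^{\varphi(s)}\ge1/2$. So $E_\nu L_1^2\le c_\epsilon H^2\le c_\epsilon C$, and $(nE_\nu L_1^2)^{1/2}\le\epsilon nC+c_\epsilon/\epsilon$. This proves the claim with $3\epsilon$ in place of $\epsilon$. □

**LEMMA 5.2.** *For each $0<\epsilon<1$ there is $0<\eta(\epsilon)<1$ with the following property. For each $P\ne Q$ and each $n$ there is $W\in\mathcal F_n$ such that, if $H(P,P')$ and $H(Q,Q')$ are at most $\eta(\epsilon)H(P,Q)$, then*

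$$\max\big(\Pr\nolimits_{P'}(W^c),\Pr\nolimits_{Q'}(W)\big)\le e^{-(1-\epsilon)nJ(P,Q)}\tag{5.2}$$

*and*

$$J(P',Q')\ge(1-\epsilon)J(P,Q).\tag{5.3}$$

PROOF. Write $H$ and $J$ for $H(P,Q)$ and $J(P,Q)$, and let $\epsilon<1/2$. Take $s\in[\epsilon,1-\epsilon]$ with $J_s\ge(1-\epsilon)J$. Let $\psi$ be $\log(q/p)$ truncated at $\pm M$, where $M\ge2$ and $0/0=1$. Put $g_1=e^{s\psi}$ and $g_2=e^{-(1-s)\psi}$.

Where there is no truncation, $(1-s)pg_1+sqg_2=p^{1-s}q^s$. Elsewhere,

$$(1-s)pg_1+sqg_2\le e^{-\epsilon M}\max(p,q)\le4e^{-\epsilon M}(\sqrt p-\sqrt q)^2.$$

Therefore

$$(1-s)\int g_1\,dP+s\int g_2\,dQ\le1-(1-\epsilon)J+8e^{-\epsilon M}H^2.$$

Below, $c_M$ denotes constants depending only on $M$. We have $|g_1-1|\le c_M$ and $|g_1-1|\sqrt p\le c_M|\sqrt q-\sqrt p|$. If $H(P,P')\le\eta H$ with $\eta<1$, it follows that

$$\int g_1\,d(P'-P)=\int(g_1-1)\big[(\sqrt{p'}-\sqrt p)^2+2\sqrt p(\sqrt{p'}-\sqrt p)\big]\le c_M\eta H^2.$$

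The same holds for $g_2$ and $Q$. Let $a_1=\sup_{P'}\int g_1\,dP'$ and $a_2=\sup_{Q'}\int g_2\,dQ'$, over the two balls. Choosing $M$ large and then $\eta$ small, we get

$$a:=a_1^{1-s}a_2^s\le(1-s)a_1+sa_2\le1-(1-2\epsilon)J.$$

Let $W=\{\sum_{j\le n}\psi(X_j)\le n\log(a_1/a_2)\}$. By the Markov inequality, both error probabilities are at most $a^n$. Since $g_1^{1-s}g_2^s=1$, the Hölder inequality gives $1-J_s(P',Q')\le a$. This proves the claims with $2\epsilon$ in place of $\epsilon$. □

**SET-UP.** We give $\mathcal P$ the metric $H$. A set is *doubling* if there are $c,d<\infty$ such that, for all $0<r\le r'$, its $r$-separated subsets of diameter at most $r'$ have at most $c(r'/r)^d$ points. This is essentially the notion of finite dimension of Le Cam (1973) and Birgé (1983).

Let $N(G,r)$ be the least number of balls of radius $r$ which cover $G$. Let $\operatorname{Dim}G$ be the infimum of the $s>0$ such that $G$ is a countable union of sets $G_i$ with

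$$\log N(G_i,r)=O\big((\log(1/r))^s\big)\quad\text{as }r\to0.$$

If $\operatorname{Dim}G<1$, these covering numbers grow more slowly than any power of $1/r$. Then $G$ has packing and Hausdorff dimension zero.

By *confidence sets* we mean random sets $\Gamma_n\subset\mathcal P$, with $\{P\in\Gamma_n\}\in\mathcal F_n$ for each $P$, together with $\mathcal F_n$-measurable variables $\Delta_n$ such that $C(P,Q)\le\Delta_n$ for all $P,Q\in\Gamma_n$. Their accuracy at $P$ is the random variable

$$\Lambda(P)=\begin{cases}\displaystyle\limsup_{n\to\infty}\frac{n\Delta_n}{\log\log n}&\text{if }P\in\Gamma_n\text{ for all large }n,\\[1ex] \infty&\text{otherwise.}\end{cases}$$

**THEOREM 5.3.** *Let $\mathcal P$ be a countable union of doubling sets. Then:*

*(a) There are confidence sets such that $\Lambda(P)\le1$, $\Pr_P$-a.s., for each $P\in\mathcal P$.*

*(b) For any confidence sets and each $0\le\lambda<1$,*

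$$\operatorname{Dim}\big\{P\in\mathcal P:\Pr\nolimits_P\{\Lambda(P)\le\lambda\}>0\big\}\le\lambda.$$

*In particular, $\Lambda(P)\ge1$, $\Pr_P$-a.s., for all $P$ outside a set of packing dimension zero.*

*(c) Suppose that $\mathcal P$ contains a compact connected set with more than one point, and let $0<\lambda<1$. Then the sets in (a) can be chosen so that $\Lambda(P)\le\lambda$, $\Pr_P$-a.s., for each $P$ in a set $G$ with $\operatorname{Dim}G=\lambda$.*

PROOF. Write $\mathcal P$ as an increasing union of doubling sets $\mathcal P_m$.

*Proof of (a).* We use tests between the points of a net, following Le Cam and Birgé. Fix $m$, $n$, $0<\epsilon<1$ and $z\ge1$. Put $t=z/n$ and $r=\eta(\epsilon)(t/2)^{1/2}$. Take a maximal $r$-separated subset of $\mathcal P_m$. For $P\in\mathcal P_m$, let $\pi(P)$ be a point of this finite net within distance $r$ of $P$.

For each unordered pair of net points with $J\ge t$, fix a test from Lemma 5.2; it rejects one of the two points. By (5.1), $r\le\eta(\epsilon)H$ for any pair with $J\ge t$. Let $\Gamma$ be the set of $P\in\mathcal P_m$ such that no test rejects $\pi(P)$.

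If $J(P,Q)>t/(1-\epsilon)$, then $J(\pi(P),\pi(Q))>t$ by (5.3), so one of $\pi(P),\pi(Q)$ is rejected. Thus

$$J(P,Q)\le\frac z{(1-\epsilon)n}\quad\text{for all }P,Q\in\Gamma.\tag{5.4}$$

The number of net points $Q$ with $J(\pi(P),Q)<2^{i+1}t$ is at most $c'2^{id/2}$, where $c'$ and $d$ depend only on $\epsilon$ and $m$. So (5.2) gives, for $P\in\mathcal P_m$,

$$\Pr\nolimits_P\{P\notin\Gamma\}\le c'\sum_{i\ge0}2^{id/2}e^{-(1-\epsilon)2^iz}\le K(\epsilon,m)\,e^{-(1-\epsilon)z},\tag{5.5}$$

with a finite constant $K(\epsilon,m)$.

Let $n_i=[\exp(i/\log i)]$. Then $n_{i+1}/n_i\to1$ and $\log\log n_i\sim\log i$. Take $\epsilon_i\to0$ and $m_i\to\infty$ so slowly that $K(\epsilon_i,m_i)\le\log i$ for large $i$. For $n_i\le n<n_{i+1}$, let $\Gamma_n$ be the set constructed from $n_i$ observations with $m_i$, $\epsilon_i$ and

$$z_i=(\log i+3\log\log i)/(1-\epsilon_i).$$

The probabilities (5.5) are eventually at most $i^{-1}(\log i)^{-2}$, so they are summable. By (5.4), we can take $\Delta_n=(1+o(1))\ell_n$. This proves (a).

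*Proof of (b).* Let $\lambda<\lambda'<s$, and put

$$A_n(P)=\{P\in\Gamma_n,\ \Delta_n\le\lambda'\ell_n\}$$

for $n\ge16$, and $A_n(P)=\emptyset$ otherwise. Let $e_k^U(P)$ be the corresponding probabilities in Theorem 2.2. By that theorem, the set in (b) is covered by the countably many sets

$$G=\Big\{P\in\mathcal P_m:\sum_ke_k^U(P)\le m\Big\},\qquad U\in\mathcal U,\ m\ge1.$$

Fix one of them, and write $e_k=e_k^U$ and $r_k=(\lambda'\ell_{2^k})^{1/2}$.

For distinct $P,Q\in G$, let $n\ge16$ be the least integer with $\lambda'\ell_n<C(P,Q)$. If $n\in I_k$, we say that the pair has *level* $k$. The level tends to infinity as $H(P,Q)\to0$. For pairs of large level, $\lambda'\ell_n<C(P,Q)\le\lambda'\ell_{n-1}$. Therefore $nC(P,Q)\le(\lambda'+o(1))\log k$, and (5.1) gives

$$r_k/3\le H(P,Q)\le2r_k.\tag{5.6}$$

The events $A_n(P)$ and $A_n(Q)$ are disjoint, hence so are $A_n^U(P)$ and $A_n^U(Q)$. By Lemma 5.1, there is $k_0$ such that each pair of level $k\ge k_0$ satisfies (5.6) and

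$$\max(e_k(P),e_k(Q))\ge k^{-s}.\tag{5.7}$$

Next, there are an integer $q$ and maps $\chi_k:G\to\{1,\dots,q\}$, $k\ge k_0$, such that $\chi_k(P)\ne\chi_k(Q)$ whenever (5.6) holds. Indeed, take a maximal $r_k/8$-separated subset of $G$. Colour its points successively, giving different colours to points at distance at most $3r_k$. By the doubling property, the number of colours needed is bounded in $k$. Give each point of $G$ the colour of a net point within $r_k/8$.

Define the code of $P\in G$ by

$$\kappa_k(P)=\chi_k(P)\ \text{ if }e_k(P)\ge k^{-s},\qquad\kappa_k(P)=0\ \text{ otherwise.}$$

By (5.6) and (5.7), a pair of level $k\ge k_0$ has $\kappa_k(P)\ne\kappa_k(Q)$. Since $\sum_ke_k(P)\le m$, the word $(\kappa_k(P))_{k_0\le k\le L}$ has at most $mL^s$ nonzero entries. So at most $(qL+1)^{mL^s}$ words occur.

Divide $G$ into finitely many pieces, so small that all pairs in a piece have level at least $k_0$. Two distinct points of a piece with the same word have level greater than $L$. Hence they are within distance $2r_L$. We conclude that

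$$\log N(G,2r_L)=O(L^s\log L).$$

Since $\log(1/r_L)\asymp L$ and $s>\lambda$ is arbitrary, the bound in (b) follows. For the last claim in (b), take the union over the rational $\lambda<1$.

*Proof of (c).* Let $\rho_j=\exp(-j^{1/\lambda})$, so that $\rho_{j+1}/\rho_j\to0$. Take $j_0$ large and $\epsilon_j\to0$ such that $\epsilon_j\le1/2$ and $10\rho_{j+1}\le\eta(\epsilon_j)\rho_j$ for $j\ge j_0$. We build a binary tree of points of the compact connected set, with its root in generation $j_0$. The two children of a node in generation $j$ are the same point and a point at distance $\rho_j$ from it. The latter exists by connectedness.

Each branch has a limit, which lies within $2\rho_j$ of its node in generation $j$. Let $G$ be the compact set of these limits, and let $G_v$ consist of the limits of the branches through the node $v$. Two branches which separate at a node of generation $j$ have limits at distance at least $\rho_j/2$. In any countable decomposition of $G$, some piece $G'$ has positive outer measure for the uniform measure on the branches. Then $N(G',\rho_j/5)\ge c2^j$ for some $c>0$. Since $j=(\log(1/\rho_j))^\lambda$, we get $\operatorname{Dim}G\ge\lambda$.

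For $v$ in generation $j$, let $J_v\in[\rho_j^2,2\rho_j^2]$ be the value of $J$ between its children, and put

$$n_v=\Big\lceil\frac{\log j+2\log\log j}{(1-\epsilon_j)J_v}\Big\rceil.$$

We have $J(P,Q)\le J_v/(1-\epsilon_j)$ for all $P,Q\in G_v$. This follows from (5.3) if they descend from different children, and from (5.1) otherwise. Also $\log\log n_v\sim\lambda^{-1}\log j$. So, uniformly in $v$ as $j\to\infty$,

$$C(P,Q)\le(\lambda+o(1))\ell_{n_v}\quad\text{for }P,Q\in G_v.\tag{5.8}$$

At time $n$, descend from the root. At a node $v$ with $n_v\le n$, choose a child by the test of Lemma 5.2, with $\epsilon_j$ and the first $n_v[n/n_v]$ observations. Let $v(n)$ be the first node reached with $n_v>n$.

If $P\in G$, the error probabilities of all the tests on the branch of $P$ add up to at most

$$\sum_{j\ge j_0}\sum_{i\ge1}\big(j(\log j)^2\big)^{-i}<\infty.$$

Each test is used at only finitely many times. So $P\in G_{v(n)}$ for all large $n$, a.s. By (5.8), $C\le(\lambda+o(1))\ell_n$ on $G_{v(n)}$.

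Finally, take the sets $\Gamma_n$ from (a), and replace $\Gamma_n$ by $G_{v(n)}$ whenever $\Gamma_n$ meets $G$. These random sets take finitely many values, so we may take $\Delta_n$ to be their diameter in $C$. Almost surely, for $P\in G$ the replacement is made for all large $n$, and for $P\notin G$ only finitely often. So $\Lambda\le\lambda$ on $G$ and $\Lambda\le1$ elsewhere. By (b), $\operatorname{Dim}G=\lambda$. □

For point estimators, we obtain the following.

**COROLLARY 5.4.** *Let $\Theta\subset\mathbb R^d$ be compact. Suppose that:*

*(i) The map $\theta\mapsto P_\theta$ is one-to-one on $\Theta$.*

*(ii) There are $a>0$ and norms $|\cdot|_\theta$, with $(\theta,u)\mapsto|u|_\theta$ continuous, such that $C(P_\theta,P_{\theta'})/|\theta'-\theta|_\theta^a\to1$ uniformly as $|\theta'-\theta|\to0$.*

*Given estimators, let*

$$\Lambda(\theta)=\limsup_{n\to\infty}\frac{n\,(2|\hat\theta_n-\theta|_\theta)^a}{\log\log n}.$$

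*Then:*

*(a) For any estimators and each $0\le\lambda<1$, the set of $\theta$ at which $\Lambda(\theta)\le\lambda$ with positive probability has $\operatorname{Dim}$ at most $\lambda$. So $\Lambda(\theta)\ge1$ a.s. outside a set of packing dimension zero.*

*(b) If $\Theta$ is a nondegenerate interval in $\mathbb R$, there are estimators with $\Lambda(\theta)\le1$ a.s. for each $\theta$. For any given $0<\lambda<1$, they can be chosen to give equality in (a).*

PROOF. By compactness, $H^2(P_\theta,P_{\theta'})\asymp|\theta-\theta'|^a$. So the model is doubling, and $\operatorname{Dim}$ is the same for the Hellinger and Euclidean metrics.

For (a), let $\lambda<\lambda'<1$ and $\Gamma_n=\{P_\theta:(2|\hat\theta_n-\theta|_\theta)^a\le\lambda'\ell_n\}$. By (ii) and the triangle inequality, we can take $\Delta_n=(\lambda'+o(1))\ell_n$. Apply Theorem 5.3(b), and let $\lambda'\to\lambda$.

For (b), take $\Gamma_n$ from Theorem 5.3(a) or (c). Let $\hat\theta_n$ be the midpoint of the smallest interval containing $\{\theta:P_\theta\in\Gamma_n\}$, or $0$ if this set is empty. □

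**REMARKS 5.5.** By concavity and (5.1), to check (ii) it is enough to expand $J_s$ for each $s$.

In the Gaussian domain, suppose that $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L_2$ on a neighborhood of $\Theta$, with nonsingular Fisher information. The usual expansion gives $J_s(P_\theta,P_{\theta+u})\sim s(1-s)u'I(\theta)u/2$. So (ii) holds with $a=2$ and $|u|_\theta^2=u'I(\theta)u/8$, and (a) gives (1.2).

In the Poisson domain, let $P_\theta$ have density $f(x-\theta)$ on $\mathbb R$. Suppose that $f$ has different one-sided limits $f_-$ and $f_+$ at $0$, and that $\sqrt f$ is absolutely continuous on each half-line, with a square integrable derivative. Up to $O(|\theta-\theta'|^2)$, only the interval between $\theta$ and $\theta'$ contributes to $J_s$. So (ii) holds with $a=1$ and $|u|_\theta=\kappa|u|$, where

$$\kappa=\sup_{0<s<1}\big((1-s)f_-+sf_+-f_-^{1-s}f_+^s\big).$$

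The best almost sure error is therefore $(2\kappa n)^{-1}\log\log n$. For the standard exponential density, $\kappa=1$. There the maximum likelihood estimator $\min_{j\le n}X_j$ has almost sure error $n^{-1}\log\log n$ (Kiefer, 1972), which is twice the optimum. The Chernoff information plays a similar role in large deviation minimax bounds for a single sample size; see Puhalskii and Spokoiny (1998).

Finally, a Hellinger ball of radius $r$ has diameter at most $8r^2$ in $J$. So, in every model covered by Theorem 5.3, any measurable estimators $\hat P_n$ of the law itself satisfy

$$\limsup_{n\to\infty}\frac{nH^2(\hat P_n,P)}{\log\log n}\ge\frac18\quad\text{a.s.}$$

for all $P$ outside a set of packing dimension zero.
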